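# Feasible generalized least squares only postpones the critical threshold in respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov model for respondent-driven sampling, the sample mean loses the rate $n^{-1/2}$ when $m\lambda^2>1$, where $m$ is the referral rate and $\lambda$ is the second eigenvalue of the network. Roch and Rohe showed that generalized least squares with the true covariance keeps this rate, and they proposed a feasible version built on a blockmodel. We determine the error of the feasible estimator on Galton–Watson referral trees. Even when the blockmodel is exactly right, the error contains a multiple of the *square* of the error of the sample mean, so a new threshold appears at $m\lambda^4=1$. Beyond it, the smaller of two groups is underestimated with probability tending to one. The cause is a symmetrization step. Changing that step gives a central limit theorem however large $\lambda<1$ is. When the blocks are wrong, the error is asymptotically a deterministic multiple $\kappa$ of the error of the sample mean. For assortative blocks we prove $0\le\kappa<1$, both for two blocks on Galton–Watson trees and for any number of blocks on regular trees.

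## 1 Introduction

Respondent-driven sampling (RDS) surveys a population that has no sampling frame by asking each participant to recruit a few acquaintances [Hec97]. It is widely used to estimate HIV prevalence. Acquaintances resemble one another, so the observations are dependent [GS09]. Under a Markov model, [Roh19] showed that this dependence slows the convergence of the sample mean once $m\lambda^2>1$.

Roch and Rohe [RR18] proved that, on a complete binary tree, the generalized least squares (GLS) estimator has variance $O(n^{-1})$ on both sides of this threshold. GLS needs the covariance of the observations. They therefore proposed a feasible estimator, SBM-fGLS, which fits a Stochastic Blockmodel to the observed referrals. In their simulations it improved on the standard estimators, including when the blocks were wrong.

Later theory has concerned other estimators. [YHRR20] found the limit of the sample mean above the threshold, and proved a central limit theorem for GLS with known covariance, two blocks and a regular tree. [ZRR18] noted that SBM-fGLS has no guarantee, and introduced a post-stratified estimator with error $O(\sqrt{\log n/n})$ on dense blockmodels. We know of no limit theorem for SBM-fGLS.

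This paper asks how much of the error of the sample mean survives in SBM-fGLS. In classical regression, a consistent estimate of the covariance usually costs nothing to first order [Ame85]. Here it can change the rate of convergence. With the correct blocks, SBM-fGLS squares the error of the sample mean, up to a constant and a Gaussian term (Theorem 3.3). With the wrong blocks, it multiplies that error by a constant (Theorem 4.1). Both statements compare the estimators on the same sample, and both hold for any seed.

**A simple motivating example.** Suppose that a fraction $\mu<1/2$ of the population is HIV+ and that everyone refers two people. With probability $\lambda$ a recruit has the status of the recruiter, and otherwise the recruit is drawn from the population at large. Take HIV status as the blocks, so the model is exactly right. If $\lambda>2^{-1/4}\approx0.84$, our results give
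$$
\frac{\hat\mu_{\rm SBM}-\mu}{(\bar Y-\mu)^2}\longrightarrow-\frac{(2-\lambda)(1-2\mu)}{2\lambda\mu(1-\mu)}\qquad\text{in probability,}
$$
where $\bar Y$ is the sample proportion. When the sample has too many HIV+ participants, the fitted eigenvalue is too large and the estimator corrects too much. When it has too few, the fitted eigenvalue is too small and the estimator corrects too little. In both cases the estimate falls below $\mu$, by much more than $n^{-1/2}$.

## 2 Preliminaries

Let $P$ be an irreducible transition matrix on a finite population $V$, reversible with respect to $\pi$. Write $\pi(\psi)=\sum_i\pi_i\psi(i)$. We estimate $\mu=\pi(y)$ for a feature $y:V\to\mathbb R$.

The referral tree $\mathbb T$ is a Galton–Watson tree whose offspring distribution has mean $m>1$ and is bounded by the number of coupons $\Delta$. Complete $m$-ary trees are a special case. The root is $0$, the parent of $\sigma$ is $\sigma'$, the wave of $\sigma$ is $|\sigma|$, and $d$ is the tree distance. Given $\mathbb T$, the seed $X_0$ has an arbitrary fixed distribution, and each $X_\sigma$ is drawn independently from row $X_{\sigma'}$ of $P$.

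We observe $Y_\sigma=y(X_\sigma)$ on the tree $\mathbb T_t$ formed by waves $0,\dots,t$, which has $n$ nodes. Limits of estimators are taken as $t\to\infty$, conditionally on the survival of $\mathbb T$. Expectations are not conditioned on survival.

Let $\lambda$ be the second largest eigenvalue of $P$, let $f$ be an eigenfunction for it with $\pi(f^2)=1$, and put $\beta=\pi(yf)$. We work above the critical threshold.

**(A)** The eigenvalue $\lambda$ is simple, all eigenvalues other than $1$ and $\lambda$ lie in $(-\lambda,\lambda)$, $m\lambda^2>1$, and $\beta\neq0$.

Under (A), the sample mean satisfies
$$
\lambda^{-t}(\bar Y-\mu)\to\Xi\quad\text{in probability, with }\Xi\ne0\text{ almost surely.}\tag{1}
$$
The convergence goes back to [KS66, YHRR20]. We recover (1) in Section A.3.

**The estimators.** A partition $z:V\to\{1,\dots,K\}$ into nonempty blocks is observed on the sample. Put $k=K-1\ge1$. For a number $x$, let $R_x$ be the $n\times n$ matrix with entries $x^{d(\sigma,\tau)}$. For $\vartheta=(\rho_1,\dots,\rho_k,b_1,\dots,b_k,s)$, define
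$$
\Sigma_\vartheta=sI+\sum_{j=1}^kb_jR_{\rho_j},\qquad g=\Sigma_\vartheta^{-1}\mathbf 1,\qquad\hat\mu(\vartheta)=\frac{g^TY}{g^T\mathbf 1}.\tag{2}
$$
Let $n\hat Q_{uv}$ be the number of referrals from block $u$ to block $v$. SBM-fGLS [RR18, Section 4.1] has the following steps.

1. Form $\hat Q^{(S)}=(\hat Q+\hat Q^T)/2$ and $\hat D=\mathrm{diag}(\hat Q^{(S)}\mathbf 1)$.
2. Compute the eigenvalues $1\ge\hat\rho_1\ge\dots\ge\hat\rho_k$ of $\hat D^{-1}\hat Q^{(S)}$, with eigenvectors scaled so that $\hat\phi_j^T\hat D\hat\phi_j=1$.
3. Put $\hat b_j=\big(n^{-1}\sum_\sigma Y_\sigma\hat\phi_j(z(X_\sigma))\big)^2$, and let $\hat s$ be the sample variance of $Y$.
4. Return $\hat\mu_{\rm SBM}=\hat\mu(\hat\rho,\hat b,\hat s)$.

We also study a modification. Order the real parts of the eigenvalues of $\mathrm{diag}(\hat Q\mathbf 1)^{-1}\hat Q$ as $1\ge\tilde\rho_1\ge\dots\ge\tilde\rho_k$, and put
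$$
\hat\mu_{\rm row}=\hat\mu(\tilde\rho,\hat b,\hat s).
$$
This row-normalized matrix is the one used in [Hec97, ZRR18]. Under our assumptions, both estimators are well defined with probability tending to one.

**Remark 2.1.** In [RR18] the eigenvalue $1$ also enters the fitted covariance. This adds a multiple of $\mathbf 1\mathbf 1^T$ and does not change the estimator. Their second step displays the row sums of $\hat Q$ in the normalization of $\hat Q^{(S)}$. We read these as the row sums of $\hat Q^{(S)}$, in line with their Proposition 4.2. With the unsymmetrized sums, the leading eigenvalue exceeds $1$ whenever $\hat Q\mathbf 1\ne\hat Q^T\mathbf 1$. We do not analyze that variant.

Let $Q_{uv}=\sum_{z(i)=u,\,z(j)=v}\pi_iP_{ij}$ and $D=\mathrm{diag}(Q\mathbf 1)$. Applying step 2 to $Q$ gives eigenvalues $\rho_j$ and eigenvectors $\phi_j$, which we also regard as functions on $V$. Put $b_j=\pi(y\phi_j)^2$, $s=\pi(y^2)-\mu^2$, and $\vartheta^*=(\rho,b,s)$. The variational characterization of eigenvalues gives
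$$
-\lambda<\rho_j\le\lambda,\qquad\text{and }\rho_1=\lambda\text{ if and only if $f$ is constant on each block.}\tag{3}
$$
We assume that the fitted model is nondegenerate.

**(B)** The $\rho_j$ are distinct and the $b_j$ are positive.

This is automatic when the blocks are the two values of a binary outcome.

## 3 Feasible GLS with the correct blocks

Our results are expressed through one function. With $g$ as in (2), define the average weight given to a participant $i$ waves before the last,
$$
\bar g_i=\lim_{t\to\infty}m^{i-t}\,\mathbb E\sum_{|\sigma|=t-i}g_\sigma,\tag{4}
$$
and put
$$
F(x)=\sum_{i\ge0}\bar g_i(mx)^{-i},\qquad\Phi(x)=\Big(1-\frac1{mx}\Big)F(x),\qquad\kappa(x)=\frac{\Phi(x)}{\Phi(1)}.
$$
These depend only on $\vartheta$ and the offspring distribution. Unless a subscript says otherwise, $\vartheta=\vartheta^*$.

**Proposition 3.1.** *Under (A) and (B), the limits (4) exist, $\Phi(1)>0$, and $\kappa$ is holomorphic on $|x|>m^{-1/2}$. Moreover, $\kappa(\rho_j)=0$ whenever $m\rho_j^2>1$.*

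We can determine the signs of $\kappa$ and $\kappa'$ under one more condition.

**(C)** The blocks are assortative, meaning that all $\rho_j>0$. In addition, either $K=2$ or $\mathbb T$ is the complete $m$-ary tree.

**Proposition 3.2.** *Under (A), (B) and (C), we have $0\le\kappa(\lambda)<1$ and $\kappa'(\lambda)>0$. Also, $\kappa(\lambda)=0$ if and only if $\rho_1=\lambda$. On the complete $m$-ary tree,*
$$
\kappa(x)=\prod_{j=1}^k\frac{(x-\rho_j)(1-\eta_j)}{(1-\rho_j)(x-\eta_j)},\tag{5}
$$
*where $0<\eta_j<\min(\rho_j,m^{-1/2})$ and the numbers $m\eta_j+1/\eta_j$ are the roots of*
$$
p(u)=s\prod_j\ell_j(u)+\sum_jb_j(1-\rho_j^2)\prod_{l\ne j}\ell_l(u),\qquad\ell_j(u)=1+m\rho_j^2-\rho_ju.
$$

For example, take a binary tree and build the blocks from a binary outcome. Then $s=b_1$, and so $\eta_1=\rho_1/2$.

### 3.1 Main result

We call the blocks **correct** if row $i$ of $P$ depends only on $z(i)$. The population chain of the Degree Corrected Stochastic Blockmodel, from which [RR18] derive SBM-fGLS, has this property. For two correct blocks, (B) and (C) follow from (A).

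**Theorem 3.3 (Main result).** *Suppose that (A) and (B) hold and that the blocks are correct.*

*(i) There is a constant $\nu>0$, not depending on the seed, such that $\sqrt n(\hat\mu_{\rm row}-\mu)\Rightarrow N(0,\nu^2)$.*

*(ii) In probability,*
$$
\frac{\hat\mu_{\rm SBM}-\hat\mu_{\rm row}}{(\bar Y-\mu)^2}\longrightarrow-c_2,\qquad c_2=\frac{\kappa'(\lambda)(1-\lambda)\,\pi(f^3)}{2\beta}.
$$
*Hence $\hat\mu_{\rm SBM}$ obeys the limit theorem in (i) if $m\lambda^4<1$. If $m\lambda^4>1$, then*
$$
\lambda^{-2t}(\hat\mu_{\rm SBM}-\mu)\to-c_2\,\Xi^2\quad\text{in probability.}
$$
*Under (C), $c_2\neq0$ if and only if $\pi(f^3)\ne0$.*

*(iii) Suppose that $K=2$ and both blocks have stationary mass $1/2$, so that $c_2=0$. Then $\hat\mu_{\rm SBM}$ obeys the limit theorem in (i) if $m\lambda^6<1$. If $m\lambda^6>1$, then in probability*
$$
\frac{\hat\mu_{\rm SBM}-\mu}{(\bar Y-\mu)^3}\longrightarrow\frac{\kappa'(\lambda)(1-\lambda)(1+\lambda)^2}{4\lambda^2\beta^2}>0.
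$$

The proofs are in Section A. The main step is to show that the weights $g$ are nearly local functions of the tree, uniformly over a complex neighborhood of $\vartheta^*$. This allows us to differentiate the error of $\hat\mu(\vartheta)$ in $\vartheta$, although $\Sigma_\vartheta$ can have eigenvalues that grow like a power of $n$.

If $K=2$ and $y$ is the indicator of a block, then $\pi(f^3)/\beta=(1-2\mu)/(\mu(1-\mu))$. So when $m\lambda^4>1$, the smaller group is underestimated with probability tending to one, for every bounded offspring distribution. Together with (5), this gives the example in the introduction.

Part (iii) covers the motivating example of [RR18], in which a recruit matches the recruiter with probability $(1+\lambda)/2$. There, SBM-fGLS is not $\sqrt n$-consistent once this probability exceeds $0.946$. Their blockmodel simulation with the faster referral rate has $m\approx2.36$ and $\lambda\approx0.73$. Thus $m\lambda^4\approx0.67$, which is below the new threshold.

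**Remark 3.4.** The proof uses only that $\hat s$ has a positive limit. Suppose that the blocks are correct and $y$ is not constant on them, and replace $\hat s$ by $\hat s-\sum_j\hat b_j$. The limiting working covariance is then the true covariance. In this case the proof shows that $\hat\mu_{\rm row}$ is within $o_P(n^{-1/2})$ of the true GLS estimator, and that both are asymptotically normal. For GLS with more than two blocks, or on Galton–Watson trees, normality was suggested by simulations in [YHRR20].

## 4 Feasible GLS with misspecified blocks

We now drop the assumption that the blocks are correct.

**Theorem 4.1.** *Under (A) and (B),*
$$
\frac{\hat\mu_{\rm SBM}-\mu}{\bar Y-\mu}\longrightarrow\kappa(\lambda)\quad\text{in probability,}
$$
*and the same holds for $\hat\mu_{\rm row}$. If (C) holds and $f$ is not constant on the blocks, then $0<\kappa(\lambda)<1$. In that case $\hat\mu_{\rm SBM}$ lies strictly between $\mu$ and $\bar Y$ with probability tending to one.*

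Under (C), therefore, blocks that miss any part of the main bottleneck leave the rate of convergence unchanged. They still reduce the error, however poorly they describe the network. This gives a theoretical basis for the robustness seen in [RR18].

As an illustration, take the city divided by a river in [Fel26]. The two banks have equal size, 10% of ties cross the river, and the prevalences on the banks are 90% and 10%. With blocks built from HIV status, $\lambda=0.8$ and $\rho_1=0.512$. On a binary tree,
$$
\kappa(\lambda)=\frac{(\lambda-\rho_1)(2-\rho_1)}{(1-\rho_1)(2\lambda-\rho_1)}\approx0.81.
$$

Assortativity cannot be dropped. For $K=2$ and $\rho_1<0$ on a regular tree, the proof of (5) goes through with $\rho_1<\eta_1<0$, and then $\kappa(\lambda)>1$.

**Remark 4.2.** The proof does not use the relation between $y$ and $\vartheta^*$. So one set of weights multiplies the error by the same $\kappa(\lambda)$ for every feature that is not orthogonal to $f$. Suppose that $\pi$ is proportional to degree, and let $\mu_{\rm true}$ be the unweighted population mean. If $(y-\mu_{\rm true})/\deg$ is not orthogonal to $f$, applying the result to this feature extends Theorem 4.1 to the Volz–Heckathorn ratio [VH08]. This requires the same GLS weights in the numerator and the denominator.

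## 5 Summary

With the true covariance, GLS removes the critical threshold. With an estimated covariance and correct blocks, SBM-fGLS moves it from $m\lambda^2=1$ to $m\lambda^4=1$ when $c_2\ne0$, and to $m\lambda^6=1$ for two equal blocks. Taking the eigenvalues from the unsymmetrized referral counts removes it again. With wrong but assortative blocks, under (C), both versions keep a fixed fraction of the error of the sample mean.

These results are asymptotic, for a fixed network sampled with replacement. For $K\ge3$ on a random tree, the limit theorems hold, but we have not proved the inequalities in Proposition 3.2. Proposition 3.1 shows only that the zeros of $\kappa$ are isolated in that case.

## A Technical results

We take $X_0\sim\pi$. Every state has positive mass, so statements in probability carry over to any seed. The central limit theorem will be proved conditionally on $X_0$. Constants $c,C>0$ may change from line to line and never depend on $t$ or on the realized tree.

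Let $Z_t$ be the size of wave $t$, and let $\mathcal F_t$ be generated by the tree and the states up to wave $t$. For bounded offspring, $m^{-t}Z_t$ converges almost surely and in $L^2$ to a limit $L$ that is positive on survival. Moreover, $L^*=\sup_tm^{-t}Z_t$ has all moments [AN72, BD74].

Write $e_x(\sigma)=x^{|\sigma|}$. Let $e_x^\tau(\sigma)=x^{|\sigma|-|\tau|}$ on the subtree rooted at $\tau$, and $e_x^\tau(\sigma)=0$ elsewhere. Summing a geometric series gives
$$
R_x=e_xe_x^T+(1-x^2)\sum_{\tau\ne0}e_x^\tau(e_x^\tau)^T.\tag{6}
$$
The sparse inverse found in [RR18] can be written as
$$
h^TR_x^{-1}\tilde h=h(0)\tilde h(0)+\frac1{1-x^2}\sum_{\sigma\ne0}\big(h(\sigma)-xh(\sigma')\big)\big(\tilde h(\sigma)-x\tilde h(\sigma')\big).\tag{7}
$$
For a function $\chi$ on $V^2$, put $\bar\chi(i)=\sum_jP_{ij}\chi(i,j)$. Orthogonality of martingale differences gives
$$
\sum_{\sigma\ne0}\chi(X_{\sigma'},X_\sigma)=\sum_{\sigma\ne0}\bar\chi(X_{\sigma'})+O_P(\sqrt n).\tag{8}
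$$

### A.1 Two facts about the walk

**Lemma A.1.** *Let $m^{-1/2}<x<1$, and let $\psi$ be a combination of eigenfunctions of $P$ with eigenvalues in $[-x,x]$. If a complex vector $w$ is determined by $\mathbb T$ and supported on $\mathbb T_t$, then*
$$
\mathbb E\Big|\sum_\sigma w_\sigma\psi(X_\sigma)\Big|\le C(mx^2)^{t/2}\big(\mathbb E\|w\|^2\big)^{1/2}.
$$

*Proof.* Given $\mathbb T$, the variables $\psi(X_\sigma)$ are centered with covariances $\pi(\psi P^{d(\sigma,\tau)}\psi)$. These are at most $\pi(\psi^2)x^{d(\sigma,\tau)}$ in absolute value. By Cauchy–Schwarz, it suffices to show that $\mathbb E\|R_x\|\le C(mx^2)^t$.

Within one wave, the vectors $e_x^\tau$ have disjoint supports. So (6) gives
$$
\|R_x\|\le\sum_{j=0}^t\max_{|\tau|=j}\|e_x^\tau\|^2\le C\sum_{j=0}^t(mx^2)^{t-j}\max_{|\tau|=j}L^*_\tau,
$$
where $L_\tau^*$ is the copy of $L^*$ for the subtree at $\tau$. For every $q\ge1$, the last maximum has expectation at most $(m^j\,\mathbb E(L^*)^q)^{1/q}$. Choose $q$ so that $m^{1/q}<mx^2$, and sum over $j$. ∎

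**Lemma A.2.** *The sequence $W_t=(m\lambda)^{-t}\sum_{|\sigma|=t}f(X_\sigma)$ converges in $L^2$ to a limit $W$ that is almost surely nonzero on survival.*

*Proof.* The sequence is a martingale whose increments have second moments $O((m\lambda^2)^{-t})$, so it converges in $L^2$.

Since $\pi(P(f^2)-(Pf)^2)=1-\lambda^2>0$, there is a state from which the next value of $f$ is not deterministic. From any seed, with positive probability some participant is in this state and makes a referral. So, for every value of the seed, some increment has positive variance and $W$ is not constant.

Given $\mathcal F_t$, the variable $(m\lambda)^tW$ is a sum of $Z_t$ independent variables, each having one of finitely many nondegenerate laws. By the Kolmogorov–Rogozin inequality [Rog61], such a sum has no atom of mass greater than $CZ_t^{-1/2}$. Thus $\mathbb P(W=0\mid\mathcal F_t)\to0$ on survival. This conditional probability converges almost surely to the indicator of $\{W=0\}$. ∎

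### A.2 The weights are local

In Sections A.2 and A.3, the letters $\rho_j,b_j,s$ denote the coordinates of a variable point $\vartheta$. We call a vector **$r$-local** if its entry at $\sigma$ is a fixed function of the isomorphism class of the ball of radius $r$ about $\sigma$ in $\mathbb T_t$, with edges directed away from the root. There are finitely many such classes, so a local vector has bounded entries.

**Lemma A.3.** *There are a complex polydisc $U$ about $\vartheta^*$ and a number $\omega<1$, neither depending on $\mathbb T_t$, with the following properties.*

*(i) The vectors $g$ and $h_j=b_jR_{\rho_j}g$ extend holomorphically to $U$, and their norms there are at most $C\sqrt n$.*

*(ii) For $\vartheta\in U$ and $r\ge1$, each of these vectors is within $C\omega^r\sqrt n$ of an $r$-local vector.*

*(iii) At $\vartheta^*$, we have $g^T\mathbf 1\ge cZ_t$ for $t\ge k$.*

*Proof.* For $h=(h_1,\dots,h_k)$, put $Jh=\sum_jh_j$, and define
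$$
A_\vartheta=\bigoplus_jb_j^{-1}R_{\rho_j}^{-1}+s^{-1}J^TJ.
$$
If $A_\vartheta h=s^{-1}J^T\mathbf 1$ and $g=s^{-1}(\mathbf 1-Jh)$, then
$$
R_{\rho_j}^{-1}h_j=b_jg,\qquad sg+\sum_jh_j=\mathbf 1,\tag{9}
$$
and hence $\Sigma_\vartheta g=\mathbf 1$. So it suffices to control $A_\vartheta^{-1}$. We do this with the Vandermonde argument of [RR18].

Take $\vartheta=\vartheta^*$. For $|\sigma|\ge k$, let $\sigma_0,\dots,\sigma_k=\sigma$ be the path from the $k$th ancestor of $\sigma$ to $\sigma$. For real $h$ and $\alpha$, consider
$$
\mathcal E_\sigma=\sum_{i=1}^k\sum_j\big(h_j(\sigma_i)-\rho_jh_j(\sigma_{i-1})\big)^2+\sum_{i=0}^k\Big(\alpha-\sum_jh_j(\sigma_i)\Big)^2.
$$
If $\mathcal E_\sigma=0$, then $\sum_jh_j(\sigma_0)\rho_j^i=\alpha$ for $i=0,\dots,k$. The numbers $1,\rho_1,\dots,\rho_k$ are distinct, so $\alpha$ and all $h_j(\sigma_i)$ vanish. Thus $\mathcal E_\sigma$ is a fixed positive definite form in finitely many variables, and $\mathcal E_\sigma\ge c(\alpha^2+\sum_jh_j(\sigma)^2)$.

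Each node lies on at most $1+\Delta+\dots+\Delta^k$ of these paths. There are boundedly many nodes with $|\sigma|<k$. For these, $h_j(\sigma)^2\le h_j^TR_{\rho_j}^{-1}h_j$, because $R_{\rho_j}$ has unit diagonal. Summing over $\sigma$ and using (7), we get
$$
\sum_jb_j^{-1}h_j^TR_{\rho_j}^{-1}h_j+s^{-1}\|\alpha\mathbf 1-Jh\|^2\ge c\big(\|h\|^2+\alpha^2\,\#\{\sigma:|\sigma|\ge k\}\big).
$$
For $\alpha=1$ and $h$ as in (9), the left side equals $g^T\mathbf 1$. This proves (iii). For $\alpha=0$, the inequality says that $A_{\vartheta^*}\succeq cI$.

By (7), $A_\vartheta$ links only equal or adjacent nodes, and the degrees are bounded. Hence $\|A_{\vartheta^*}\|\le C_0$ and $\|A_\vartheta-A_{\vartheta^*}\|\le C|\vartheta-\vartheta^*|$ near $\vartheta^*$. On a small polydisc, therefore, $\|I-A_\vartheta/C_0\|\le\omega<1$ and
$$
A_\vartheta^{-1}=C_0^{-1}\sum_{i\ge0}(I-A_\vartheta/C_0)^i.
$$
This proves (i). Keeping only the terms with $i<r$ proves (ii), as in the usual argument for inverses of band matrices [DMS84]. ∎

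### A.3 Proofs of Proposition 3.1 and Theorem 4.1

**Lemma A.4.** *The limits (4) exist on $U$, and $F_\vartheta(x)$ is holomorphic on $U\times\{|x|>m^{-1/2}\}$. On this set,*
$$
(mx)^{-t}\,\mathbb E[g^Te_x]\to F_\vartheta(x).\tag{10}
$$
*Moreover, in probability,*
$$
m^{-t}g^T\mathbf 1\to F_\vartheta(1)L,\qquad(m\lambda)^{-t}g^T(Y-\mu\mathbf 1)\to\beta F_\vartheta(\lambda)W.\tag{11}
$$
*The convergence in (11) is uniform on compact subsets of $U$, and so is the convergence of the gradients in $\vartheta$.*

*Proof.* First let $w$ be $r$-local, fix $i$, and take $t\ge i+r$. Group the terms of $\sum_{|\sigma|=t-i}w_\sigma\psi(X_\sigma)$ by their ancestor $\tau$ in wave $t-i-r$. The weights in a group depend only on the subtree at $\tau$. Given $\mathcal F_{t-i-r}$, the groups are therefore independent and bounded. Their means are $m^r\bar w_iP^r\psi(X_\tau)$, where
$$
\bar w_i=m^{i-t}\,\mathbb E\sum_{|\sigma|=t-i}w_\sigma
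$$
does not depend on $t$. The sum differs from its conditional mean by $O(m^{t/2})$ in $L^2$. Taking $\psi=1$ and $\psi=f$, we obtain in $L^1$
$$
m^{-t}\sum_{|\sigma|=t-i}w_\sigma\to\frac{\bar w_iL}{m^i},\qquad(m\lambda)^{-t}\sum_{|\sigma|=t-i}w_\sigma f(X_\sigma)\to\frac{\bar w_iW}{(m\lambda)^i}.\tag{12}
$$

Next let $w$ be any vector determined by the tree with $\|w\|\le\delta\sqrt n$. Cauchy–Schwarz and Lemma A.1 give
$$
\mathbb E\Big|\sum_{|\sigma|=t-i}w_\sigma\Big|\le C\delta\,m^{t-i/2},\qquad\mathbb E\Big|\sum_{|\sigma|=t-i}w_\sigma f(X_\sigma)\Big|\le C\delta\,(m\lambda)^t(m\lambda^2)^{-i/2}.\tag{13}
$$
Apply (13) to the difference between $g$ and its $r$-local approximation, and let $r\to\infty$. This shows that the limit (4) exists uniformly on $U$, so it is holomorphic. It also shows that (12) holds for $w=g$.

Now apply (13) to $g$ itself. This gives $|\bar g_i|\le Cm^{i/2}$, and it justifies summing over $i$ by dominated convergence. We obtain the holomorphy of $F$ and (10). By (A) and Lemma A.1 with some $x<\lambda$, the function $y-\mu-\beta f$ contributes $o((m\lambda)^t)$ in $L^1$. So (11) holds in $L^1$ for each $\vartheta$, with $L^1$ norms bounded uniformly on $U$.

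Finally, on a compact subset of $U$, a holomorphic function and its gradient are bounded by a constant times the integral of its modulus over $U$. Fubini's theorem and dominated convergence give the uniform statements. ∎

*Proof of Proposition 3.1.* Lemma A.3(iii) and (10) give $\Phi(1)>0$. We shrink $U$ so that $\Phi_\vartheta(1)\neq0$ throughout. The column of $R_{\rho_j}$ at the root is $e_{\rho_j}$, so $g^Te_{\rho_j}=h_j(0)/b_j=O(\sqrt n)$. By (10),
$$
\kappa_\vartheta(\rho_j)=0\qquad\text{for all }\vartheta\in U\text{ with }m|\rho_j|^2>1.\tag{14}
$$
The other claims are contained in Lemma A.4. ∎

*Proof of Theorem 4.1.* The proof of Lemma A.4 also applies to the vector $\mathbf 1$, for which $F(x)=mx/(mx-1)$. With Lemma A.2, this gives (1), where
$$
\Xi=\beta\,\frac{\lambda(m-1)}{m\lambda-1}\cdot\frac WL.
$$
Dividing the limits in (11) and using (1), we find that
$$
\frac{\hat\mu(\vartheta)-\mu}{\bar Y-\mu}\to\kappa_\vartheta(\lambda)\tag{15}
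$$
in probability, uniformly near $\vartheta^*$. The gradients converge in the same sense.

By Lemma A.1, sample averages converge to their stationary means. So do averages over recruiters, whose weights are the bounded numbers of referrals. With (8), this gives $\hat Q\to Q$. The eigenvalues of $D^{-1}Q$ are simple, so both $(\hat\rho,\hat b,\hat s)$ and $(\tilde\rho,\hat b,\hat s)$ converge to $\vartheta^*$. Substituting in (15) proves the limit. The remaining claims follow from (3) and Proposition 3.2, which we prove next. ∎

### A.4 Proof of Proposition 3.2

**Two blocks.** We show that adding a wave lowers every existing weight. Write $\rho=\rho_1$ and $b=b_1$, and let $g^t$ denote the weights on $\mathbb T_t$. On $\mathbb T_t$, put $M_t=I+(s/b)R_\rho^{-1}$, so that
$$
M_t^{-1}=b\,\Sigma_\vartheta^{-1}R_\rho=I-s\Sigma_\vartheta^{-1}.
$$
The matrix $M_t$ is positive definite with nonpositive off-diagonal entries. Hence $M_t^{-1}$ has nonnegative entries. The vector $R_\rho^{-1}e_\rho$ is the indicator of the root, so $M_te_\rho\ge e_\rho$, and therefore $M_t^{-1}e_\rho\le e_\rho$.

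For $x\ge\rho$ we have $0\le e_x\le(x/\rho)^te_\rho$ on $\mathbb T_t$. Also, $(M_t^{-1})_{\sigma\sigma}\ge1/(M_t)_{\sigma\sigma}\ge c$. Thus
$$
cx^t\le(M_t^{-1}e_x)_\sigma\le x^t\qquad\text{when }|\sigma|=t.\tag{16}
$$
Taking $x=1$ shows that $g^t\ge0$ on wave $t$.

For $\tau$ in wave $t-1$, let $w_\tau\ge0$ be the sum of $g^t$ over the children of $\tau$. Put $w=0$ on earlier waves. The rows of $\Sigma_\vartheta g^t=\mathbf 1$ indexed by $\mathbb T_{t-1}$ read
$$
\Sigma_\vartheta\,(g^t|_{\mathbb T_{t-1}})+b\rho R_\rho w=\mathbf 1,
$$
where both matrices are now taken on $\mathbb T_{t-1}$. Therefore
$$
g^{t-1}-g^t|_{\mathbb T_{t-1}}=\rho M_{t-1}^{-1}w\ge0.\tag{17}
$$
It follows that $\bar g_{i-1}\ge\bar g_i$ in the series
$$
\Phi(x)=\bar g_0-\sum_{i\ge1}(\bar g_{i-1}-\bar g_i)(mx)^{-i}.\tag{18}
$$

Equation (17) also gives
$$
(g^t)^Te_x-(g^{t-1})^Te_x=x^t\,w^T\mathbf 1-\rho\,w^TM_{t-1}^{-1}e_x.
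$$
Bound the last term by (16), take expectations, and divide by $(mx)^t$. By (10), for $x\ge\rho$ with $x>m^{-1/2}$,
$$
\bar g_0(1-\rho/x)\le\Phi(x)\le\bar g_0(1-c\rho/x).
$$
We know that $\bar g_0\ge0$ and $\Phi(1)>0$. The upper bound then gives $\bar g_0>0$ and $\Phi(1)<\bar g_0$. So the sum in (18) has a positive term, and $\Phi'>0$ on $(m^{-1/2},\infty)$. Hence $\kappa'(\lambda)>0$ and $\kappa(\lambda)<1$. The lower bound gives $\kappa(\lambda)>0$ if $\rho<\lambda$. If $\rho=\lambda$, then $\kappa(\lambda)=0$ by (14).

**Regular trees.** Here we use a Wiener–Hopf factorization. By symmetry, $g$ and $h_j$ are constant on each wave. The argument for (4) shows that the value of $h_j$ on wave $t-i$ has a limit $\bar h_{j,i}=O(m^{i/2})$. Put $\gamma_j=b_j(1-\rho_j^2)$. By (7) and (9),
$$
\begin{aligned}
\bar h_{j,0}-\rho_j\bar h_{j,1}&=\gamma_j\bar g_0,\\
(1+m\rho_j^2)\bar h_{j,i}-\rho_j\bar h_{j,i+1}-m\rho_j\bar h_{j,i-1}&=\gamma_j\bar g_i\qquad(i\ge1),
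\end{aligned}
$$
and $s\bar g_i+\sum_j\bar h_{j,i}=1$.

Put $H_j(x)=\sum_i\bar h_{j,i}(mx)^{-i}$ and $u=mx+1/x$. Summing the equations gives
$$
\ell_j(u)H_j+m\rho_j(x-\rho_j)\bar h_{j,0}=\gamma_jF,\qquad sF+\sum_jH_j=\frac{mx}{mx-1}.
$$
Note that $x\,\ell_j(u)=(x-\rho_j)(1-m\rho_jx)$. Eliminating the $H_j$, we obtain
$$
x^kp(u)\,\Phi(x)=q(x)\prod_j(x-\rho_j),\tag{19}
$$
where
$$
q(x)=\prod_j(1-m\rho_jx)+(mx-1)\sum_j\rho_j\bar h_{j,0}\prod_{l\ne j}(1-m\rho_lx)
$$
has degree at most $k$.

To locate the roots of $p$, put $u_j=m\rho_j+1/\rho_j\ge2\sqrt m$. Then
$$
\frac{p(u)}{\prod_j\ell_j(u)}=s+\sum_j\frac{\gamma_j/\rho_j}{u_j-u}.
$$
This function has a zero between each pair of consecutive poles, and another to the right of the last pole. If the $u_j$ are distinct, this assigns to each $j$ its own root $u_j'>u_j$. Otherwise two indices share a pole, and no three can. That pole exceeds $2\sqrt m$ and is itself a root of $p$. We assign it to the index with $\rho_j>m^{-1/2}$, and we assign the next root to the other index.

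Write $u_j'=m\eta_j+1/\eta_j$ with $0<\eta_j<m^{-1/2}$. Since $mx+1/x$ decreases on $(0,m^{-1/2}]$, we have $\eta_j<\rho_j$ in every case. Moreover, $x^kp(u)$ is a nonzero multiple of $\prod_j(x-\eta_j)(1-m\eta_jx)$.

By Proposition 3.1, $\Phi(x)/\prod_j(x-\rho_j)$ is holomorphic on $|x|>m^{-1/2}$. This region contains the $k$ points $1/(m\eta_j)$. So (19) forces $q$ to be a constant multiple of $\prod_j(1-m\eta_jx)$, which proves (5).

Each factor in (5) has a positive derivative on $[\rho_j,1]$, where it rises from $0$ to $1$. Since $\rho_k<\dots<\rho_1\le\lambda<1$, only the first factor can vanish at $\lambda$. The claims about $\kappa(\lambda)$ and $\kappa'(\lambda)$ follow. ∎

### A.5 Proof of Theorem 3.3

With correct blocks, $P$ maps every function to one that is constant on blocks. Since $P$ is self-adjoint, it annihilates the orthogonal complement of those functions. So the $\phi_j$ are eigenfunctions of $P$, we have $\rho_1=\lambda$, and we may take $\phi_1=f$. We can write
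$$
y-\mu=y_0+\sum_{j=1}^k\beta_j\phi_j,\qquad Py_0=0.
$$

**Step 1: estimating $b$ and $s$ has no first-order effect.** Let $\vartheta$ range over the points of $U$ whose $\rho$-coordinates have their true values. Put $\varepsilon_0(\sigma)=y_0(X_\sigma)$ and $w_0=g$. For $j\ge1$ and $\sigma\ne0$, put
$$
\varepsilon_j(\sigma)=\phi_j(X_\sigma)-\rho_j\phi_j(X_{\sigma'}),\qquad w_j(\sigma)=\frac{\beta_j\big(h_j(\sigma)-\rho_jh_j(\sigma')\big)}{b_j(1-\rho_j^2)}.
$$
At the root, put $\varepsilon_j(0)=\phi_j(X_0)$ and $w_j(0)=\beta_jh_j(0)/b_j$. By (7) and (9),
$$
S:=g^T(Y-\mu\mathbf 1)=\sum_\sigma\sum_{j=0}^kw_j(\sigma)\varepsilon_j(\sigma).\tag{20}
$$

The $\varepsilon_j(\sigma)$ are bounded. For $\sigma\neq0$, they are centered given the tree and all states outside the subtree at $\sigma$. So terms at different nodes are orthogonal, and Lemma A.3(i) gives $\mathbb E|S|^2\le Cm^t$.

The sum $S$ is holomorphic in $(b,s)$. As at the end of Lemma A.4, its gradient in $(b,s)$ is therefore $O_P(\sqrt n)$, uniformly near the true values. Together with the first limit in (11), this gives
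$$
\hat\mu(\rho,\hat b,\hat s)=\hat\mu(\vartheta^*)+o_P(n^{-1/2}).\tag{21}
$$

**Step 2: a central limit theorem for $\hat\mu(\vartheta^*)$.** Fix $\delta>0$. In (20), replace $g$ and the $h_j$ by local approximations, and then discard all but a fixed number of the last waves. Local vectors have bounded entries. So, by Lemma A.3(ii) and orthogonality, we can arrange that the resulting sum $S_\delta$ satisfies
$$
\mathbb E(S-S_\delta)^2\le\delta^2\,\mathbb En.
$$

For a large fixed $l$, group the terms of $S_\delta$ by their ancestor $\tau$ in wave $t-l$. Given $\mathcal F_{t-l}$, the groups are independent, bounded and centered. Their variances are $\psi(X_\tau)$ for a function $\psi$ that does not depend on $t$. By Lemma A.1, the average of $\psi(X_\tau)$ over that wave tends to $\pi(\psi)$. Also, $Z_{t-l}/n\to(m-1)m^{-l-1}$ on survival. Lindeberg's theorem, applied conditionally on $\mathcal F_{t-l}$, gives
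$$
S_\delta/\sqrt n\Rightarrow N(0,\nu_\delta^2),\qquad\nu_\delta^2=(m-1)m^{-l-1}\pi(\psi)=\lim_t\frac{\mathbb ES_\delta^2}{\mathbb En}.
$$
This remains true given $X_0$ and survival. Indeed, $X_0$ is $\mathcal F_{t-l}$-measurable, and survival differs from $\{Z_{t-l}>0\}$ by an event of vanishing probability.

By the triangle inequality, $|\nu_\delta-\nu_{\delta'}|\le\delta+\delta'$. Letting $\delta\to0$, we conclude that $S/\sqrt n\Rightarrow N(0,\nu_0^2)$, where $\nu_0^2=\lim_t\mathbb ES^2/\mathbb En$. Since $g^T\mathbf 1/n\to\Phi(1)$,
$$
\sqrt n\,(\hat\mu(\vartheta^*)-\mu)\Rightarrow N(0,\nu^2),\qquad\nu=\nu_0/\Phi(1).\tag{22}
$$

To see that $\nu>0$, note that $\mathbf 1^TR_\lambda^{-1}\mathbf 1\le n$ by (7). By Cauchy–Schwarz,
$$
\mathbb E(S^2\mid\mathbb T)\ge\beta^2g^TR_\lambda g\ge\beta^2(g^T\mathbf 1)^2/n.
$$
Fatou's lemma and (11) now give $\nu_0>0$.

**Step 3: the effect of estimating the eigenvalues.** By (14), $\kappa_\vartheta(\rho_1)=0$ for all $\vartheta$ near $\vartheta^*$. Differentiating this identity shows that, at $\vartheta^*$,
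$$
\frac{\partial\kappa_\vartheta(\lambda)}{\partial\rho_1}=-\kappa'(\lambda),\qquad\frac{\partial\kappa_\vartheta(\lambda)}{\partial\rho_j}=0\quad(j\ge2).
$$
The gradients in (15) converge uniformly. So, by the mean value theorem, any consistent estimate $\check\rho$ of $\rho$ satisfies
$$
\hat\mu(\check\rho,\hat b,\hat s)-\hat\mu(\rho,\hat b,\hat s)=-(\bar Y-\mu)\Big[\kappa'(\lambda)(\check\rho_1-\lambda)+o_P(1)\,|\check\rho-\rho|\Big].\tag{23}
$$

Let $a=\hat Q\mathbf 1$. Because the blocks are correct, (8) gives
$$
\hat Q_{uv}=a_uQ_{uv}/D_{uu}+O_P(n^{-1/2}).\tag{24}
$$
Row normalization cancels $a_u$. The eigenvalues of $D^{-1}Q$ are simple, so $\tilde\rho-\rho=O_P(n^{-1/2})$. For $\check\rho=\tilde\rho$, the right side of (23) is therefore $O_P(\lambda^tn^{-1/2})$. This is both $o_P(n^{-1/2})$ and $o_P(\lambda^{2t})$. With (21) and (22), part (i) follows.

**Step 4: the effect of symmetrizing.** Let $\bar f=n^{-1}\sum_\sigma f(X_\sigma)$. By Lemma A.1, $\bar f=(\bar Y-\mu)/\beta+o_P(\lambda^t)$. We have
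$$
a^T\phi_j=n^{-1}\sum_{\sigma\ne0}\phi_j(X_{\sigma'}).
$$
For $j\ge2$, this is $o_P(\lambda^t)$ by Lemma A.1. For $j=1$, it is $\bar f/\lambda+O_P(n^{-1/2})$ by (8). Write $f_u$ for the value of $f$ on block $u$. Expanding $D^{-1}a$ in the basis $\mathbf 1,\phi_1,\dots,\phi_k$ gives
$$
a_u/D_{uu}=1+\bar ff_u/\lambda+o_P(\lambda^t).
$$
By (24),
$$
\hat Q^{(S)}_{uv}=Q_{uv}+\frac{\bar f}{2\lambda}\,Q_{uv}(f_u+f_v)+o_P(\lambda^t).
$$
In particular, $\hat\rho-\rho=O_P(\lambda^t)$.

The eigenvalue $\lambda$ in $Qf=\lambda Df$ is simple, and $f^TDf=1$. A symmetric perturbation $E$ of $Q$, with the induced perturbation of $D$, therefore changes it by $\sum_{u,v}E_{uv}(f_uf_v-\lambda f_u^2)+O(\|E\|^2)$. We also have
$$
\sum_{u,v}Q_{uv}f_u^3=\pi(f^3),\qquad\sum_{u,v}Q_{uv}f_u^2f_v=\lambda\,\pi(f^3).
$$
Hence
$$
\hat\rho_1-\lambda=\frac{\bar f}{2\lambda}\big(2\lambda-\lambda(1+\lambda)\big)\pi(f^3)+o_P(\lambda^t)=\frac{(1-\lambda)\pi(f^3)}{2\beta}(\bar Y-\mu)+o_P(\lambda^t).
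$$
Substitute this in (23), and subtract the same equation for $\tilde\rho$. With (1), this gives the first limit in (ii). Since $n$ is of order $m^t$, the term $\lambda^{2t}$ is negligible next to $n^{-1/2}$ when $m\lambda^4<1$, and it dominates when $m\lambda^4>1$. The last claim in (ii) follows from Proposition 3.2.

For (iii), we have $f=\pm1$. By (24), $\hat Q^{(S)}_{12}=(1-\lambda)/4+O_P(n^{-1/2})$. The diagonal entries of $\hat D$ are $(1\pm\zeta)/2+O_P(n^{-1/2})$, where $\zeta=(1+\lambda)\bar f/(2\lambda)$. Therefore
$$
1-\hat\rho_1=\hat Q^{(S)}_{12}\Big(\frac1{\hat D_{11}}+\frac1{\hat D_{22}}\Big)=\frac{1-\lambda}{1-\zeta^2}+O_P(n^{-1/2}).
$$
By (21) and (23),
$$
\hat\mu_{\rm SBM}=\hat\mu(\vartheta^*)+\big(\kappa'(\lambda)(1-\lambda)+o_P(1)\big)\,\zeta^2(\bar Y-\mu)+o_P(n^{-1/2}).
$$
By (1) and Proposition 3.2, the middle term has exact order $\lambda^{3t}$. Comparing it with (22) proves (iii). ∎
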